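# Minimax Estimation of Large Covariance Matrices with Many Sparse Weak Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the covariance matrix of $N$ series from $T$ dependent observations, in a model with observable factors, sparsity-induced weak latent factors and a sparse idiosyncratic covariance matrix. The theory for the extended POET of Dai, Uematsu and Matsuda (2022) needs a fixed number of latent factors whose strengths are not too far apart. We remove both restrictions and obtain the optimal rates. Let $\varepsilon^2=\log(N\vee T)/T$, let $m$ be the row-wise $\ell_q$ sparsity of the idiosyncratic covariance, and let the weakest factor load on $N_K$ series. A polynomial-time estimator recovers the idiosyncratic covariance and its inverse at the spectral-norm rate $m\varepsilon^{1-q}+(m/N_K^{1-q})^{1/q}$. It recovers the precision matrix at the rate $m\varepsilon^{1-q}$ for all factor strengths, provided observable and latent loadings are not nearly collinear. Both rates are minimax optimal, logarithms included. The estimator does not use the number of factors, their strengths, $m$ or $q$. The number of factors may exceed $T$ if each series loads on boundedly many of them and their sizes fall into boundedly many orders of magnitude.

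**Keywords:** Weak factors, Local factors, Sparse covariance matrix, Precision matrix, Minimax rate, Linear programming.

## 1 Introduction

Portfolio choice and generalized least squares require a covariance matrix and its inverse, often for more series than observations. If the matrix is sparse, thresholding attains the rate $m\varepsilon^{1-q}$ (Bickel and Levina, 2008), which is optimal (Cai and Zhou, 2012). We call it the *oracle rate*. For economic data, sparsity is plausible only after common factors are removed. The POET estimator of Fan et al. (2013) removes them by principal components and assumes that they are pervasive.

Dai et al. (2022), hereafter DUM, replace pervasiveness with the *sparsity-induced weak factor* (sWF) model of Uematsu and Yamagata (2023), in which factor $k$ loads on $N_k$ series, $N_1\ge\dots\ge N_K$. They also allow observable factors. For fixed $K$, their extended POET (ePOET) estimates the idiosyncratic covariance at the rate $m\omega^{1-q}$, where
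$$
\omega=\frac{N_1^{3/2}\log^{1/2}(N\vee T)}{N_K(N_K\wedge T)},\qquad\text{provided that}\qquad \frac{N_1(N\vee T)^{1/2}}{N_K^{3/2}T^{1/2}}\to0. \tag{1.1}
$$
Their bound for the precision matrix has the further factor $N_1^{3/2}(N_1\vee T)^{1/2}/N_K^2$. Suppose that $N\asymp T$, there is one market-wide factor, and $N_K=N^\alpha$. The first bound then vanishes only for $\alpha>3/4$, and the second only for $\alpha>7/8$.

Other work relaxes pervasiveness in several ways. Bai and Ng (2023) and Fan et al. (2024) sharpen the theory of principal components. The latter also threshold the residual covariance; they assume serial independence and a smallest factor eigenvalue of order at least $(N\vee T)\log(N\vee T)/T$. The Double-POET of Choi and Kim (2023) is closest to our setting. It allows a growing number of local factors in known groups of size $n=N^c$, and in its most favourable case attains $m(\varepsilon+m/n)^{1-q}$. Their bound for ordinary POET, which does not use the groups, needs $c>6/7$. Bing et al. (2020) allow many factors, given pure variables and uncorrelated errors. Low-rank plus sparse decompositions rely on incoherence or spikiness conditions and give bounds that depend on the rank or the matrix dimension; see Agarwal et al. (2012), Farnè and Montanari (2020) and Chai and Fan (2024).

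We determine what sparse weak factors cost. For the precision matrix they cost nothing: the oracle rate is attainable for all strengths, with no condition like (1.1) and no dependence on $K$. For the idiosyncratic covariance they add the identification error $(m/N_K^{1-q})^{1/q}$, which is absent under exact sparsity. In the example above, with $q=0$ and bounded $m$, both errors are $O(\sqrt{\log N/N})$ for every $\alpha>0$. The result for the idiosyncratic covariance also holds in a wider model, with no lower bound on the factor eigenvalues.

Our estimator does not estimate the factors. It approximates each row of the sample covariance matrix by a diversified combination of rows, and repeats this inside shrinking boxes. Several ingredients have precedents:

- Matching one unit by a combination of others is the idea of synthetic control (Abadie et al., 2010). Our weights combine the gross-exposure constraint of Fan et al. (2012) with the diversification of Fan and Liao (2022).
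- Geometrically shrinking thresholds and stagewise extraction appear in Netrapalli et al. (2014); see also Zhou and Chen (2025). Eigenvalue ratios are used by Ahn and Horenstein (2013).
- Farnè (2026) observes that a factor's spread, as distinct from its eigenvalue, can decide whether sparse correlations mimic it.
- One of our lower bounds adapts the construction of Cai and Zhou (2012).

The rank-free entrywise analysis of the replication step, and the rates that follow from it, are to our knowledge new.

### 1.1 Notations and organization

For a matrix $M$, let $\|M\|$, $\|M\|_{\rm F}$ and $\|M\|_{\max}$ be the spectral, Frobenius and entrywise maximum norms. Let $\|M\|_\infty$ and $\|M\|_{2,\infty}$ be the largest $\ell_1$ and $\ell_2$ norms of a row. For symmetric $M$ we have $\|M\|\le\|M\|_\infty$. Put $\|M\|_\Sigma=N^{-1/2}\|\Sigma^{-1/2}M\Sigma^{-1/2}\|_{\rm F}$ and
$$[M]_q=\max_i\sum_j|M_{ij}|^q,\qquad 0\le q<1,$$
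with $0^0=0$. Thus $[M]_0$ is the largest number of nonzero entries in a row. The operator $\mathcal T_\tau$ sets to zero all entries of absolute value at most $\tau$. We write $t_p(M)$ for the least $\tau\ge0$ such that $[\mathcal T_\tau(M)]_0\le p$. Constants in $\lesssim$ and $\asymp$ never depend on $N$, $T$, $K$, the $N_k$ or $m$.

Section 2 gives the model and Section 3 the estimators. Section 4 states the upper and lower bounds, and Section 5 concludes. The proofs are in Appendix A. Theorem numbers from DUM refer to their discussion paper.

## 2 Model

We observe $y_t\in\mathbb R^N$ and $x_t\in\mathbb R^r$ for $t=1,\dots,T$, where
$$y_t=Ax_t+u_t,\qquad u_t=Bf_t+e_t.$$
The latent factors $f_t\in\mathbb R^K$ have identity covariance and loadings $B=(b_1,\dots,b_K)$. The vectors $x_t$, $f_t$ and $e_t$ are mutually uncorrelated, so the covariance matrix of $y_t$ is
$$\Sigma=A\Sigma_xA'+\Sigma_u,\qquad \Sigma_u=BB'+\Sigma_e.$$
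For $n>0$, define the set of diversified weights
$$\mathcal W_n=\Big\{w\in\mathbb R^N:\ \sum_i|w_i|\le1,\ \max_i|w_i|\le 1/n\Big\}.$$

### 2.1 Sparsity-induced weak factor model with many factors

Let $N\ge N_1\ge\dots\ge N_K\ge1$ be integers and $D=\operatorname{diag}(N_1,\dots,N_K)$. We say that $B$ is an *sWF loading matrix* if the following hold for fixed positive constants $c_o,c_b,c_w,d,H$.

**(W1)** Column $b_k$ has at most $N_k$ nonzero entries, each row has at most $c_o$ nonzero entries, and $\|B\|_{\max}\le c_b$. The $N_k$ take at most $H$ distinct values.

**(W2)** $B'B\succeq dD$, and there are $w_k\in c_w\mathcal W_{N_k}$ with $w_k'b_l=1\{k=l\}$.

The vector $w_k$ is a diversified portfolio that mimics factor $k$. If $B'B$ is diagonal, then $w_k=b_k/\|b_k\|^2$ works with $c_w=c_b/d$. The loadings of DUM therefore satisfy (W1) and (W2) with $c_o=H=K$. The definition also covers a market factor together with $N^{1-c}$ industry factors of size $N^c$, with orthogonal loadings and unknown membership. Since $N_k$ matters only up to constants, $H$ counts orders of magnitude.

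### 2.2 Replicable common components

Fix $a\ge1$, and let $\mathcal Q_n$ be the set of $N\times N$ matrices whose rows lie in $a\mathcal W_n$. A symmetric matrix $L$ is *$(n,a)$-replicable* if $QL=L$ for some $Q\in\mathcal Q_n$. For $L=BB'$, this says that the loadings of each series equal those of some diversified portfolio.

In the sWF model, $Q=\sum_kb_kw_k'$ shows that $BB'$ is $(N_K,a)$-replicable for $a\ge c_oc_bc_w$. Replicability depends only on the column space of $B$. It is therefore preserved if the factors are correlated or their loadings are shrunk by arbitrary amounts. In particular, a fixed number of orthogonal dense weak factors with $|b_{ik}|\asymp N^{(\alpha_k-1)/2}$, a case that DUM set aside, is replicable with $n=N$.

## 3 Estimation Methodology

Stack the observations as the rows of $Y$ and $X$. Let $\hat A'=(X'X)^{-1}X'Y$, $\hat U=Y-X\hat A'$ and $S=\hat U'\hat U/T$, with $\hat U=Y$ if $r=0$. Let $\hat\Sigma_x$ be the sample covariance matrix of $x_t$. Put
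$$\varepsilon=\sqrt{\log(N\vee T)/T},\qquad \zeta_h=2^{-h}\|S\|_{\max}\quad(h=0,1,\dots).$$

### 3.1 The replication filter

For a vector $z$, let $\|z\|_{(n)}=\max_{w\in\mathcal W_n}w'z$. For a matrix, let $\|\cdot\|_{(n)}$ be the largest such norm of a row. Given a symmetric $M$, define
$$
\hat Q\in\operatorname*{arg\,min}_{Q\in\mathcal Q_n}\|M-QM\|_{(n)},\qquad \mathcal R_n(M)=\tfrac12(\hat QM+M\hat Q').
$$
Since $\|z\|_{(n)}=\min_{\lambda\ge0}\{\lambda+n^{-1}\sum_j(|z_j|-\lambda)_+\}$, this requires one linear program per row.

The *filter* $\mathcal F_n(M)$ starts from $L^{(0)}=0$. For each $h=0,1,\dots$ with $\zeta_h\ge\varepsilon$, let $\Pi_h$ be the entrywise projection onto $\{Z:\|Z-L^{(h)}\|_{\max}\le\zeta_h\}$, and set
$$L^{(h+1)}=\Pi_h\big(\mathcal R_n(\Pi_h(M))\big).$$
The filter returns the last iterate. The inner projection limits the influence of large idiosyncratic covariances. The outer projection makes it unnecessary to know when to stop.

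If $n$ is given, we estimate $\Sigma_e$ by
$$
\tilde\Sigma_e=\mathcal T_{\hat\tau}(R),\qquad R=S-\mathcal F_n(S),\qquad \hat\tau=\kappa\varepsilon\vee t_n(R), \tag{3.1}
$$
where $\kappa$ is a constant.

### 3.2 Determining the layers and the number of factors

In the sWF model, $n$ can be chosen from the data by extracting the factors in layers of comparable size. Fix constants $a,\gamma,\kappa$, and put $\tau_g=\kappa^g\varepsilon$ and $S_1=S$. Round $g=1,2,\dots$ proceeds as follows.

**Step 1.** Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $M_g=\mathcal T_{\tau_g}(S_g)$, and put $\mu_{N+1}=0$. If $\mu_1\le\gamma$ or $g>H$, set $\bar g=g$ and stop.

**Step 2.** Set $k_g=\min\{k:\mu_{k+1}\le\mu_k/\gamma\}$, $n_g=\mu_{k_g}$ and $p_g=\gamma\mu_1$.

**Step 3.** Compute $\tilde L_g=\mathcal F_{n_g}(S_g)$, and threshold it at the level $t_{p_g}(\tilde L_g)$ to obtain $\bar L_g$. Set $S_{g+1}=S_g-\bar L_g$.

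**Step 4.** Obtain $P_g$ from $\bar L_g$ by setting all but its $k_g$ largest eigenvalues to zero. Put $\hat L_g=P_g$ if
$$\|P_g-\bar L_g\|_{\max}\le\tau_{g+1}\quad\text{and}\quad\|P_g-\bar L_g\|\le p_g\tau_{g+1},$$
and put $\hat L_g=\bar L_g$ otherwise.

The estimators are
$$
\hat K=\sum_{g<\bar g}k_g,\qquad \hat\Sigma_e=M_{\bar g},\qquad \hat\Sigma_u=\sum_{g<\bar g}\hat L_g+\hat\Sigma_e,\qquad \hat\Sigma=\hat A\hat\Sigma_x\hat A'+\hat\Sigma_u. \tag{3.2}
$$
They take $O(N\log T)$ linear programs and $O(H)$ eigendecompositions. Any fixed upper bound may be used for $H$.

## 4 Theoretical Properties

Let $N,T\to\infty$ with $r$ fixed. The quantities $K$, $N_k$, $n$ and $m$ may vary with $N$ and $T$.

**Assumption 4.1.** *The process $\{x_t,u_t\}$ is strictly stationary with $\mathbb Eu_t=0$ and $\mathbb Ex_tu_t'=0$. Its coordinates have uniformly bounded sub-Gaussian norms. Its strong mixing coefficients satisfy $\alpha(t)\le C\exp(-ct^{r_1})$ for constants $C,c,r_1>0$, and $\log^{1+2/r_1}(N\vee T)\le T$. If $r\ge1$, then $\lambda_{\min}(\Sigma_x)$ is bounded away from zero and $\|A\|_{\max}$ is bounded.*

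**Assumption 4.2.** *The eigenvalues of $\Sigma_e$ lie in a fixed interval $[\underline c,\bar c]\subset(0,\infty)$, and $[\Sigma_e]_q\le m$ for a fixed $q\in[0,1)$ and some $m\ge1$.*

**Assumption 4.3.** *$B$ satisfies (W1) and (W2).*

Apart from the bound on $\|A\|_{\max}$, these follow from the assumptions of DUM when $q<1$. For $q=1$ their spectral-norm bounds do not vanish. We need neither the restriction in (1.1), nor a condition separating factors of equal strength, nor their Assumption 4.4 on the error matrix.

Define the oracle rate and the identification error by
$$
\psi=m\varepsilon^{1-q},\qquad \iota(n)=\begin{cases}(m/n^{1-q})^{1/q},&q>0,\\0,&q=0.\end{cases}
$$
Fix $v>0$. "With high probability" means with probability $1-O((N\vee T)^{-v})$. For (3.2), the constants $a$, $\gamma$ and $\kappa$ are taken sufficiently large, in this order. How large depends on $v$ and the fixed constants in the assumptions, but not on $q$.

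### 4.1 Case 1: Latent factors only

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, $BB'$ is $(n,a)$-replicable, and $m\le n/(60a^2)$. If $\kappa$ is large enough, the estimator (3.1) satisfies, with high probability,*
$$\|\tilde\Sigma_e-\Sigma_e\|\le\|\tilde\Sigma_e-\Sigma_e\|_\infty\lesssim\psi+\iota(n).$$

Neither the rank nor the eigenvalues of $BB'$ enter this bound. In the sWF model the same rate is attained without knowledge of $n$.

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.3 hold and $\psi\to0$. There is a constant $c_0>0$ such that, if $m\le c_0N_K^{1-q}$, then with high probability $\hat K=K$, the matrix $\hat\Sigma_e$ is positive definite, and*
$$\|\hat\Sigma_e-\Sigma_e\|+\|\hat\Sigma_e^{-1}-\Sigma_e^{-1}\|\lesssim\psi+\iota(N_K).$$

The next result places no condition on the factor strengths. It holds even when $\Sigma_e$ is not identified.

**Theorem 4.3.** *Suppose that Assumptions 4.1–4.3 hold with $r=0$. With high probability,*
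$$
\|\hat\Sigma-\Sigma\|_{\max}\lesssim\varepsilon,\qquad \|\hat\Sigma-\Sigma\|_\Sigma\lesssim\psi+\varepsilon^2\Big(\frac1N\sum_{k}N_k^2\Big)^{1/2}.
$$
*If $\psi\to0$, then with high probability $\hat\Sigma$ is positive definite and*
$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|\lesssim\psi.$$

To compare these results with Theorems 4.1–4.4 of DUM, note that
$$
\frac{\omega}{\varepsilon}=\Big(\frac{N_1}{N_K}\Big)^{3/2}\Big(\frac{N_K\vee T}{N_K\wedge T}\Big)^{1/2},\qquad \frac{m}{N_K^{1-q}}\le m\omega^{2(1-q)}.
$$
Whenever their bound $m\omega^{1-q}$ vanishes, Theorem 4.2 applies and $\iota(N_K)=o(m\omega^{1-q})$. In their setting, our spectral-norm and maximum-norm bounds are then of strictly smaller order unless $N_1\asymp N_K\asymp T$. Our $\Sigma$-norm bound is never larger than theirs.

For $q>0$ we can also write $\psi+\iota(n)\asymp m\{\varepsilon+(m/n)^{1/q}\}^{1-q}$. The term $(m/n)^{1/q}$ takes the place of $N^{-1/2}$ in POET and of $m/n$ in Double-POET. It disappears when $q=0$, and for the precision matrix it disappears for every $q$. No group membership is needed.

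### 4.2 Case 2: Observable and latent factors

Let $\bar D=\operatorname{diag}(NI_r,D)$, and let $\theta$ be the smallest singular value of $(A,B)\bar D^{-1/2}$, with $\theta=0$ if its columns are linearly dependent. It is bounded away from zero if the observable factors are pervasive and the angle between the column spaces of $A$ and $B$ is bounded away from zero.

**Theorem 4.4.** *Let $r\ge1$. Theorems 4.1 and 4.2 hold unchanged. Under Assumptions 4.1–4.3, with high probability,*
$$\|\hat\Sigma-\Sigma\|_{\max}\lesssim\varepsilon,\qquad \|\hat\Sigma-\Sigma\|_\Sigma\lesssim\psi+\sqrt N\varepsilon^2.$$
*If $\psi+\varepsilon/\theta\to0$, then with high probability $\hat\Sigma$ is positive definite and*
$$\|\hat\Sigma^{-1}-\Sigma^{-1}\|\lesssim\psi+\varepsilon/\theta.$$

### 4.3 Lower bounds

Take any sizes $N_1,\dots,N_K$ with at most $H$ distinct values, $K\le N/4$ and $\sum_kN_k\le C_*N$ for a constant $C_*\ge1$. This includes every configuration with fixed $K$. Let $\mathcal P$ be the class of i.i.d. Gaussian models with $r=0$ that satisfy Assumptions 4.2 and 4.3 with these sizes. So that the class is not degenerate, let $\underline c\le1/2$, $\bar c\ge2$, $c_b\ge2$, $c_o\ge1$, $d\le1/(4C_*)$ and $c_w\ge4C_*$.

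**Theorem 4.5.** *Suppose that $m\ge3$, $\psi\to0$, $\log T\lesssim\log N$ and $m\varepsilon^{-q}\le N^{1/2-\eta}$ for a fixed $\eta\in(0,1/2)$. There is $c>0$ such that, for all large $N$ and every estimator $\hat M$,*
$$
\sup_{\mathcal P}P\big(\|\hat M-\Sigma_e\|\ge c\{\psi+(\iota(N_K)\wedge1)\}\big)\ge\tfrac14,\qquad
\sup_{\mathcal P}P\big(\|\hat M-\Sigma^{-1}\|\ge c\psi\big)\ge\tfrac14.
$$
*The first bound also holds for $\Sigma_e^{-1}$. For every $q\in[0,1)$, no estimator of $\Sigma_e$ is uniformly consistent if $m\ge N_K^{1-q}$.*

The spectral-norm rates in Theorems 4.2 and 4.3 are thus minimax optimal, and the condition $m\le c_0N_K^{1-q}$ is sharp up to its constant. Given $\psi\to0$, the restriction on $m\varepsilon^{-q}$ holds whenever $N\ge T^{\beta}$ for some $\beta>1$. It also holds if $N\gtrsim T$ and $m$ is bounded.

The term $\varepsilon/\theta$ in Theorem 4.4 is necessary up to its logarithm.

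**Proposition 4.1.** *Let $N\ge T$ be a multiple of four, and let $T^{-1/2}\le\theta_0\le1$. There is a finite family of i.i.d. Gaussian models with $r=K=1$, $B=\mathbf 1_N$, $\Sigma_e=I$, $\Sigma_x=1$, $A'A\ge N$, $\|A\|_{\max}\le3$ and $\theta\asymp\theta_0$, such that every estimator $\hat M$ based on $(X,Y)$ satisfies*
$$P\Big(\|\hat M-\Sigma^{-1}\|\ge\frac1{240\,\theta_0\sqrt T}\Big)\ge\frac14$$
*under some member of the family.*

For $N=T$ and $\theta_0=T^{-1/2}$, these models meet the assumptions of Theorem 4.6 of DUM, which asserts a vanishing error. That theorem therefore needs a non-collinearity condition. Its proof, at display (A.32), bounds the smallest eigenvalue of the rank-$r$ matrix $AA'$ from below by a multiple of $N$.

## 5 Conclusion

We have found the minimax spectral-norm rates for $\Sigma_e$, $\Sigma_e^{-1}$ and $\Sigma^{-1}$ in the sWF model, and one polynomial-time procedure that attains them adaptively. The number of latent factors and the spread of their strengths do not affect these rates. The size of the weakest factor enters only through the identification of $\Sigma_e$.

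Some questions remain. We do not claim that the $\Sigma$-norm bound is optimal. Theorem 4.1 allows any number of orders of factor size, but the adaptive results need $H$ bounded. Our tuning constants are conservative, and we have not studied their choice in finite samples.

## A Proofs of the Main Results and Lemmas

### A.1 Case 1: Latent factors only

The lemmas in this subsection hold for every fixed $r\ge0$. The matrices called $L,F,E,W,Z$ are symmetric.

**Lemma A.1.** *Under Assumption 4.1 there is $C_0\ge1$ such that, with high probability,*
$$\|S-\Sigma_u\|_{\max}\vee\|\hat A-A\|_{\max}\vee\|\hat\Sigma_x-\Sigma_x\|\le C_0\varepsilon. \tag{A.1}$$

*Proof.* We use the following consequence of Theorem 1 of Merlevède et al. (2011) and the remarks after it. Let $\xi_t$ be centred, with bounded sub-exponential norm and the mixing rate of Assumption 4.1, and let $1/\varrho=1+1/r_1$. Then, for $T\ge4$ and $x\ge3$,
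$$P\Big(\Big|\sum_{t\le T}\xi_t\Big|\ge x\Big)\le Te^{-x^\varrho/C}+2e^{-x^2/(CT)}.$$
Apply this with $x=C'T\varepsilon$ to the centred coordinates of $(x_t,u_t)$ and their centred pairwise products. The growth condition gives $(T\varepsilon)^\varrho\ge\log(N\vee T)$. For large $C'$, a union bound shows that with high probability all first and second sample moments are within $C'\varepsilon$ of their means. Then $\|(X'X/T)^{-1}\|\lesssim1$. The claim follows from $(\hat A-A)'=(X'X)^{-1}X'U$ and $TS=U'U-U'X(X'X)^{-1}X'U$, where $U=Y-XA'$. □

The rest of A.1 and A.2 is deterministic. We assume (A.1) and take $T$ large. Then $\zeta_0\lesssim1$. Since $C_0\varepsilon\le\underline c$, we also have $\zeta_0\ge\|B\|_{2,\infty}^2$. Hence every partial sum of the matrices $b_kb_k'$ has maximum norm at most $\zeta_0$.

**Lemma A.2.** *If $L$ is $(n,a)$-replicable, then $\|\mathcal R_n(L+Z)-L\|_{\max}\le5a^2\|Z\|_{(n)}$.*

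*Proof.* For $P\in\mathcal Q_n$ and any $N\times N$ matrix $J$, the definition of the norm and the triangle inequality give
$$\|JP'\|_{\max}\le a\|J\|_{(n)},\qquad \|PJ\|_{(n)}\le a\|J\|_{(n)}.$$
Put $M=L+Z$ and $z=\|Z\|_{(n)}$, and take $Q\in\mathcal Q_n$ with $QL=L$. By the optimality of $\hat Q$,
$$\|(I-\hat Q)M\|_{(n)}\le\|(I-Q)Z\|_{(n)}\le(1+a)z.$$
Hence $\|(I-\hat Q)L\|_{(n)}\le2(1+a)z$. Since $L=LQ'$,
$$\|(I-\hat Q)L\|_{\max}=\|(I-\hat Q)LQ'\|_{\max}\le2a(1+a)z.$$
Also $\|\hat QZ\|_{\max}=\|Z\hat Q'\|_{\max}\le az$. So $\hat QM-L=\hat QZ-(I-\hat Q)L$ has maximum norm at most $5a^2z$. Symmetrization preserves this bound. □

**Lemma A.3.** *Let $M=L+F+E+W$, where $L$ is $(n,a)$-replicable and $\|L\|_{\max}\le\zeta_0$. Suppose that $\delta\ge\varepsilon$ and*
$$\|W\|_{\max}\le\frac{\delta}{30a^2},\qquad [F]_0\le\frac n{60a^2},\qquad [E]_q\le\frac{n\delta^q}{60a^2}.$$
*Then $\|\mathcal F_n(M)-L\|_{\max}\le3\delta$.*

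*Proof.* Let $h_*$ be the first index with $\zeta_{h_*}<\delta$. Since $\delta\ge\varepsilon$, the filter computes $L^{(h_*)}$. We show that $\|L^{(h)}-L\|_{\max}\le\zeta_h$ for $h\le h_*$. This holds for $h=0$.

Suppose it holds for some $h<h_*$. Then $\Pi_h(L)=L$, so $Z=\Pi_h(M)-L$ satisfies
$$|Z_{ij}|\le|M_{ij}-L_{ij}|\wedge2\zeta_h\le|W_{ij}|+2\zeta_h1\{F_{ij}\ne0\}+|E_{ij}|^q(2\zeta_h)^{1-q}.$$
Using $\zeta_h\ge\delta$, we obtain
$$\|Z\|_{(n)}\le\|W\|_{\max}+\frac{2\zeta_h[F]_0+(2\zeta_h)^{1-q}[E]_q}{n}\le\frac{\zeta_h}{10a^2}.$$
By Lemma A.2, $\mathcal R_n(\Pi_h(M))$ is within $\zeta_h/2=\zeta_{h+1}$ of $L$ in maximum norm. Applying $\Pi_h$ does not increase this distance, which completes the induction.

The iterations after $L^{(h_*)}$ move each entry by at most $\sum_{h\ge h_*}\zeta_h=2\zeta_{h_*}$. The final error is therefore at most $3\zeta_{h_*}<3\delta$. □

The next lemma is the thresholding argument of Bickel and Levina (2008).

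**Lemma A.4.** *Let $\|W\|_{\max}\le\tau/2$ and $M=\mathcal T_\tau(F+E+W)$. Then*
$$\|M-F-E\|_\infty\le2\tau[F]_0+(2\tau)^{1-q}[E]_q,\qquad [M]_0\le[F]_0+(\tau/2)^{-q}[E]_q.$$

*Proof.* Every entry of $M-F-E$ is at most $2\tau$ in absolute value. Consider an entry with $F_{ij}=0$. If it is kept, then $|E_{ij}|>\tau/2\ge|W_{ij}|$ and the error is $|W_{ij}|$. If it is set to zero, the error is $|E_{ij}|$. In both cases the error is at most $|E_{ij}|\wedge2\tau\le|E_{ij}|^q(2\tau)^{1-q}$. Summing over a row gives the first bound. Counting the entries with $F_{ij}\ne0$ or $|E_{ij}|>\tau/2$ gives the second. □

*Proof of Theorem 4.1.* Put $\delta_0=30a^2C_0\varepsilon$. Let $\delta=\delta_0\vee(60a^2m/n)^{1/q}$ if $q>0$, and $\delta=\delta_0$ if $q=0$. Lemma A.3 with $F=0$ and $E=\Sigma_e$, together with (A.1), gives $\|R-\Sigma_e\|_{\max}\le4\delta$. A row of $\Sigma_e$ has at most $m\delta^{-q}\le n$ entries larger than $\delta$ in absolute value. Hence $t_n(R)\le5\delta$. Take $\kappa\ge240a^2C_0$.

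If $\delta=\delta_0$, then $\hat\tau=\kappa\varepsilon\ge8\delta$, and Lemma A.4 gives $\|\tilde\Sigma_e-\Sigma_e\|_\infty\lesssim\psi$.

Otherwise $m\delta^{1-q}\le n\delta\asymp\iota(n)$. In each row at most $n$ entries are kept, each with error at most $4\delta$. Where an entry is set to zero, the entry of $\Sigma_e$ is at most $\hat\tau+4\delta$ in absolute value. Hence
$$\|\tilde\Sigma_e-\Sigma_e\|_\infty\le4n\delta+m(\kappa\varepsilon+9\delta)^{1-q}\lesssim\psi+\iota(n).\qquad\square$$

From now on Assumption 4.3 is in force. Put $L_{j:l}=\sum_{k=j}^lb_kb_k'$, $\bar d=c_oc_b^2$, and $N_k=0$ for $k>K$. By (W1), (W2) and the Cauchy–Schwarz inequality,
$$
dD\preceq B'B\preceq\bar dD,\qquad \|B\|_{2,\infty}^2\le\bar d,\qquad [L_{j:l}]_0\le c_oN_j. \tag{A.2}
$$
Fix constants
$$
a\ge1\vee c_oc_bc_w(1\vee2\bar d),\qquad \gamma>\max\{120a^2c_o/d,\ 4\bar d/d,\ \bar c+1\},
$$
put $\beta=d/(2\bar d\gamma)$ and $C_1=360a^2\gamma\bar d/(d\beta^H)$, and fix
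$$\kappa\ge2C_0+180a^2+12C_1\bar d.$$
Note that $\tau_g\asymp\varepsilon$ for $g\le H+1$.

**Lemma A.5.** *There is a constant $c_1>0$ with the following property. Suppose that $g\le H$, $j\le K$ and $S_g=L_{j:K}+E+W$, where for some $\delta\in[\tau_g,c_1]$,*
$$\|W\|_{\max}\le\tau_g/2,\qquad\|E\|_{\max}\le\bar c+1,\qquad 1\vee[E]_q\le c_1N_j\delta^q.$$
*Then the procedure does not stop in round $g$. With $l=j+k_g-1$ and $Z_g=\bar L_g-L_{j:l}$, we have*
$$
N_l\ge\beta^HN_j,\qquad N_{l+1}<N_l,\qquad \|Z_g\|_{\max}\le90a^2\delta,\qquad [Z_g]_0\le2p_g\le4\gamma\bar dN_j.
$$

*Proof.* Let $\xi=\|M_g-L_{j:K}\|$. We have $\|E\|_\infty\le(\bar c+1)[E]_q$. For $c_1\le1/2$, Lemma A.4 then gives $\xi\le(2c_o+\bar c+2)c_1N_j$. Choose $c_1$ so small that
$$\xi\le\frac{d\beta^HN_j}{4\gamma},\qquad c_1<\frac d{2\gamma},\qquad c_1\le\frac{d\beta^H}{120a^2}.$$
Put $\nu_i=N_{j+i-1}$. By (A.2) and Weyl's inequality,
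$$d\nu_i-\xi\le\mu_i\le\bar d\nu_i+\xi\qquad(1\le i\le N+1). \tag{A.3}$$
In particular $dN_j/2\le\mu_1\le2\bar dN_j$. Since $N_j\ge1/c_1$, we get $\mu_1>\gamma$, so the procedure does not stop.

We claim that $\nu_i\ge\beta^HN_j$ for $i\le k_g$. This is true for $i=1$. If $i<k_g$ and $\nu_i\ge\beta^HN_j$, then $\xi\le d\nu_i/(4\gamma)$, and the definition of $k_g$ gives
$$\bar d\nu_{i+1}\ge\mu_{i+1}-\xi>\frac{d\nu_i-\xi}\gamma-\xi\ge\frac{d\nu_i}{2\gamma}.$$
Thus $\nu_{i+1}\ge\beta\nu_i$. If the claim holds up to $i$, the sequence $\nu_1,\dots,\nu_{i+1}$ is therefore positive, and each term is at least $\beta$ times the preceding one. By (W1) it has fewer than $H$ strict decreases, so the claim holds for $i+1$.

It follows that $l\le K$, $N_l\ge\beta^HN_j$ and $\xi\le dN_l/(4\gamma)$. By (A.3),
$$dN_l/2\le n_g\le2\bar dN_l,\qquad dN_{l+1}\le n_g/\gamma+\xi\le2n_g/\gamma.$$
The choice of $\gamma$ now gives $N_{l+1}<N_l$ and $[L_{l+1:K}]_0\le n_g/(60a^2)$.

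The matrix $Q=\sum_{k=j}^lb_kw_k'$ satisfies $QL_{j:l}=L_{j:l}$, and its rows lie in $c_oc_bc_w\mathcal W_{N_l}\subset a\mathcal W_{n_g}$. Moreover $[E]_q\le c_1N_j\delta^q\le n_g\delta^q/(60a^2)$. Apply Lemma A.3 with $F=L_{l+1:K}$ and with $15a^2\delta$ in place of $\delta$. It gives
$$\|\tilde L_g-L_{j:l}\|_{\max}\le45a^2\delta.$$
Finally $[L_{j:l}]_0\le c_oN_j\le p_g$, so $t_{p_g}(\tilde L_g)\le45a^2\delta$. Both bounds on $Z_g$ follow. □

Each application of Lemma A.5 strictly lowers the size of the largest remaining factor. So if the lemma applied in rounds $1,\dots,g-1$ and some factor remains, then $g\le H$.

*Proof of Theorem 4.2.* We show by induction that, at the start of round $g$ and with $j=1+\sum_{g'<g}k_{g'}$,
$$
S_g=L_{j:K}+E_g+W_g,\quad \|W_g\|_{\max}\le\tau_g/2,\quad [E_g]_q\le C^{(g)}m,\quad \|E_g-\Sigma_e\|_\infty\le C^{(g)}\iota(N_K).
$$
Here the constants $C^{(g)}\ge1$ do not depend on $c_0$. For $g=1$ this is (A.1), with $E_1=\Sigma_e$. Suppose it holds for $g$ and that $j\le K$. For small $c_0$ we have $\|E_g\|_{\max}\le\bar c+1$. There are two cases.

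First suppose that $C^{(g)}m\le c_1N_j\tau_g^q$. This always holds when $q=0$ and $c_0$ is small. Apply Lemma A.5 with $\delta=\tau_g$, and set $E_{g+1}=E_g$ and $W_{g+1}=W_g-Z_g$. Then $\|W_{g+1}\|_{\max}\le(\frac12+90a^2)\tau_g\le\tau_{g+1}/2$.

Otherwise take $\delta=\{C^{(g)}m/(c_1N_j)\}^{1/q}$. It exceeds $\tau_g$, and it is at most $c_1$ for small $c_0$. Apply Lemma A.5, and set $E_{g+1}=E_g-Z_g$ and $W_{g+1}=W_g$. The induction continues because $[\cdot]_q$ is subadditive and
$$[Z_g]_q\lesssim N_j\delta^q\lesssim m,\qquad\|Z_g\|_\infty\lesssim N_j\delta\lesssim\iota(N_j)\le\iota(N_K).$$

After at most $H$ rounds, $j=K+1$. Lemma A.4 then gives $\|M_g-\Sigma_e\|_\infty\lesssim\psi+\iota(N_K)$. For small $c_0$ and large $T$, this error is below $1\wedge(\underline c/2)$. Thus $\mu_1\le\bar c+1<\gamma$, and the procedure stops with $\hat K=K$ and $\lambda_{\min}(\hat\Sigma_e)\ge\underline c/2$. The bound for the inverse follows from $\hat\Sigma_e^{-1}-\Sigma_e^{-1}=\hat\Sigma_e^{-1}(\Sigma_e-\hat\Sigma_e)\Sigma_e^{-1}$. □

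The next lemma uses the eigenvector identity familiar from Bai (2003). Its constant depends on neither the rank nor the condition number.

**Lemma A.6.** *Let $G\in\mathbb R^{N\times k}$ with $G'G\succeq\lambda I$, $\lambda>0$, and let $z=\|Z\|_\infty\le\lambda/4$. The truncation of $GG'+Z$ to its $k$ largest eigenvalues can be written as $\hat G\hat G'$, where*
$$\|\hat G-G\|\le(4z/\lambda)\|G\|,\qquad\|\hat G-G\|_{2,\infty}\le(4z/\lambda)\|G\|_{2,\infty}.$$

*Proof.* Let $\Lambda\succeq(\lambda-z)I$ and $\Phi$ contain the $k$ leading eigenvalues and eigenvectors. Put $\tilde G=\Phi\Lambda^{1/2}$ and $J=G'\Phi\Lambda^{-1/2}$. Then
$$\tilde G=GJ+Z\tilde G\Lambda^{-1},\qquad J'J=I-\Lambda^{-1/2}\Phi'Z\Phi\Lambda^{-1/2}.$$
Let $x=z/(\lambda-z)\le1/3$. The singular values of $J$ are within $x$ of one, so $\|J-O\|\le x$ for an orthogonal matrix $O$. Let $|\cdot|$ be either of the two norms in the statement. Then
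$$|\tilde G-GO|\le x|G|+x|\tilde G|\le2x|G|+x|\tilde G-GO|.$$
Hence $|\tilde G-GO|\le3x|G|\le(4z/\lambda)|G|$. Take $\hat G=\tilde GO'$. □

**Lemma A.7.** *Under Assumptions 4.1–4.3, there are matrices $\check B$ and $V$ such that*
$$\hat\Sigma_u=\check B\check B'+\Sigma_e+V,\qquad\|(\check B-B)D^{-1/2}\|\lesssim\varepsilon,\qquad\|V\|\lesssim\psi.$$

*Proof.* Put $s=m\varepsilon^{-q}$, so that $s\varepsilon=\psi$. We separate the rounds according to whether the largest remaining size $N_j$ is at least $s/c_1$.

*Large factors.* While $N_j\ge s/c_1$, Lemma A.5 applies with $E=\Sigma_e$ and $\delta=\tau_g$. As in the first case of the preceding induction, $Z_g$ is absorbed into $W_{g+1}$.

Let $G=(b_j,\dots,b_l)$ and $\lambda=dN_l$. Then $z=\|Z_g\|_\infty\le180a^2p_g\tau_g$ and $z/\lambda\le C_1\tau_g\le1/4$. By Lemma A.6 and (A.2), $P_g=\hat G\hat G'$ with
$$\|\hat G-G\|\le4C_1\tau_g(\bar dN_j)^{1/2},\qquad\|\hat G-G\|_{2,\infty}\le4C_1\tau_g\bar d^{1/2}.$$
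It follows that $\|P_g-\bar L_g\|_{\max}\le(12C_1\bar d+90a^2)\tau_g\le\tau_{g+1}$. By Weyl's inequality, $\|P_g-\bar L_g\|\le z\le p_g\tau_{g+1}$. So Step 4 sets $\hat L_g=\hat G\hat G'$.

Obtain $\check B$ from $B$ by replacing each such block $G$ with $\hat G$ and leaving the other columns unchanged. There are at most $H$ blocks, and $N_l\ge\beta^HN_j$ in each. Therefore $\|(\check B-B)D^{-1/2}\|\lesssim\varepsilon$.

*Small factors.* Let $g_*$ be the first round with $N_j<s/c_1$, where possibly $j=K+1$, and keep this $j$ fixed. For $g_*\le g\le\bar g$,
$$S_g=F_g+\Sigma_e+W_{g_*},\qquad F_g=L_{j:K}-\sum_{g_*\le g'<g}\bar L_{g'}.$$
These rounds need not recover any factor. It suffices to show that $[F_g]_0\lesssim s$, which holds for $g=g_*$ by (A.2).

Suppose it holds for some $g<\bar g$. Lemma A.4 gives $[M_g]_0\lesssim s$. Every output of the filter has maximum norm at most $2\zeta_0$, so $\|M_g\|_{\max}\le(2H+1)\zeta_0\lesssim1$. Hence $p_g\le\gamma\|M_g\|_\infty\lesssim s$, and $[F_{g+1}]_0\le[F_g]_0+p_g\lesssim s$. There are at most $H$ such steps.

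By (3.2), the stated decomposition holds with
$$V=(M_{\bar g}-F_{\bar g}-\Sigma_e)+\sum_{g_*\le g<\bar g}(\hat L_g-\bar L_g).$$
The first term has norm $O(s\varepsilon)$ by Lemma A.4. Each other term has norm at most $p_g\tau_{g+1}\lesssim s\varepsilon$ by Step 4. □

*Proof of Theorem 4.3.* We have
$$\hat\Sigma_u-S=\sum_{g<\bar g}(\hat L_g-\bar L_g)+(M_{\bar g}-S_{\bar g}).$$
Each term has maximum norm $O(\varepsilon)$ by construction. With (A.1), this proves the first bound.

Put $\Gamma=\check B-B$, so that $\hat\Sigma-\Sigma=\Gamma\Gamma'+B\Gamma'+\Gamma B'+V$. By (A.2), $\operatorname{tr}D\le\|B\|_{\rm F}^2/d\le\bar dN/d$. Lemma A.7 gives
$$\|\Gamma\Gamma'\|_{\rm F}\lesssim\varepsilon^2\|D\|_{\rm F},\qquad\|\Gamma\|_{\rm F}\lesssim\varepsilon\sqrt N,\qquad\|V\|_{\rm F}\lesssim\psi\sqrt N.$$
Since $\|\Sigma^{-1/2}B\|\le1$, $\|\Sigma^{-1}\|\le1/\underline c$ and $\varepsilon\le\psi$, the second bound follows.

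For the inverse, let $\Delta=\Gamma D^{-1/2}(BD^{-1/2})^+$, where $+$ denotes the Moore–Penrose inverse. Then $\check B=(I+\Delta)B$, and
$$\|\Delta\|\le\|\Gamma D^{-1/2}\|/\sigma_{\min}(BD^{-1/2})\lesssim\varepsilon. \tag{A.4}$$
Put $J=(I+\Delta)^{-1}$, so that $\|J-I\|\le2\|\Delta\|$. Then
$$J\hat\Sigma J'=BB'+J(\Sigma_e+V)J'=\Sigma+\tilde V,\qquad\|\tilde V\|\lesssim\|V\|+\|\Delta\|\to0.$$
Since $\Sigma\succeq\underline cI$, the matrix $\hat\Sigma$ is positive definite and $\hat\Sigma^{-1}=J'(\Sigma+\tilde V)^{-1}J$. Hence $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\lesssim\|V\|+\|\Delta\|\lesssim\psi$. □

### A.2 Case 2: Observable and latent factors

*Proof of Theorem 4.4.* The proofs of Theorems 4.1 and 4.2 use the data only through (A.1), so they apply unchanged. By (A.1), $\|\hat A\hat\Sigma_x\hat A'-A\Sigma_xA'\|_{\max}\lesssim\varepsilon$. Together with $\|\hat\Sigma_u-\Sigma_u\|_{\max}\lesssim\varepsilon$, this gives the maximum-norm bound.

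Put $G=(A\Sigma_x^{1/2},B)$ and $\check G=(\hat A\hat\Sigma_x^{1/2},\check B)$. Then $\Sigma=GG'+\Sigma_e$ and $\hat\Sigma=\check G\check G'+\Sigma_e+V$. Since $\lambda_{\min}(\Sigma_x)$ is bounded below, $\|\hat\Sigma_x^{1/2}-\Sigma_x^{1/2}\|\lesssim\varepsilon$. With (A.1) and Lemma A.7, this yields
$$\|(\check G-G)\bar D^{-1/2}\|\lesssim\varepsilon,\qquad\sigma_{\min}(G\bar D^{-1/2})\gtrsim\theta,\qquad\|\bar D\|_{\rm F}\le\operatorname{tr}\bar D\lesssim N.$$
Repeat the last two paragraphs of the preceding proof with $(G,\check G,\bar D)$ in place of $(B,\check B,D)$. The only change is that (A.4) becomes $\|\Delta\|\lesssim\varepsilon/\theta$. □

### A.3 Lower bounds

We use Assouad's argument in the following form. Let $\sigma$ consist of $p$ independent fair bits. Suppose that, for each $i$, the two laws of the data given $\sigma_i$ are within $1/10$ in total variation. Any estimate of $\sigma$ then makes at least $0.45p$ errors on average. It makes at most $p$ errors, so
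$$P(\text{at least }p/4\text{ errors})\ge(0.45-0.25)/0.75>1/4. \tag{A.5}$$

*Proof of Theorem 4.5.* Let the columns of $B_0$ be the indicators of disjoint sets of sizes $\lceil N_k/(4C_*)\rceil$. These sets cover at most $N/4+K\le N/2$ coordinates, and $B_0$ satisfies (W1) and (W2). It suffices to prove the two terms of the bound separately.

*The identification error.* Let $b$ be the last column of $B_0$, and let $n\le N_K$ be the size of its support. For $q>0$, put $h=n^{-1}\wedge\{(m-1)/n\}^{1/q}$. For $q=0$ and $m\ge N_K$, put $h=1/n$. Compare two models:

- $B=B_0$ and $\Sigma_e=I+hbb'$;
- $B$ is $B_0$ with its last column multiplied by $\sqrt{1+h}$, and $\Sigma_e=I$.

Both belong to $\mathcal P$, and they give the data the same law. Their idiosyncratic covariances are $nh\le1$ apart in spectral norm, and the inverses are at least $nh/2$ apart. Under one of the two models, any estimator errs by at least half this distance with probability at least $1/2$. For $q>0$ we have $nh\gtrsim1\wedge\iota(N_K)$, and for $q=0$ we have $nh=1$. This proves the identification term and the last assertion.

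*The oracle rate.* Keep $B=B_0$, and put
$$p=\lfloor N/4\rfloor,\qquad h^2=\frac{\eta\log N}{4T},\qquad k=\Big\lfloor\frac{m-1}{2h^q}\Big\rfloor.$$
Then $k\ge1$, $kh\asymp\psi\to0$ and $k^2\lesssim N^{1-2\eta}$.

Draw $\sigma$ uniformly from $\{0,1\}^p$. Independently, draw $(J_1,\dots,J_p)$ uniformly among the tuples of $k$-subsets of $\{1,\dots,p\}$ in which no element appears more than $2k$ times. Let row $i$ of $\Theta$ be $h\sigma_i\mathbf 1_{J_i}'$. On $2p$ coordinates outside the support of $B_0$, let $\Sigma_e$ equal
$$\Xi=\begin{pmatrix}I&\Theta\\\Theta'&I\end{pmatrix},$$
and let it agree with the identity elsewhere. We have $[\Xi]_q\le1+2kh^q\le m$ and $\|\Xi-I\|_\infty\le2kh\le1/2$. So all these models belong to $\mathcal P$.

Fix $i$, and condition on all bits and sets with other indices. At most $p/2$ elements have already appeared $2k$ times. Hence $J_i$ is a uniform $k$-subset of a pool of at least $p/2$ elements. Let $\Xi_0$ be $\Xi$ with row and column $i$ deleted, so that $\|\Xi_0^{-1}\|_\infty\le2$. Let $\ell_J$ be the likelihood ratio of $(\sigma_i=1,J_i=J)$ against $\sigma_i=0$.

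For centred Gaussian densities $\phi_0,\phi_1,\phi_2$ with covariances $I$, $I+\Delta_1$, $I+\Delta_2$ and $\|\Delta_1\|,\|\Delta_2\|\le1/2$, direct integration gives
$$\int\phi_1\phi_2/\phi_0=\det(I-\Delta_1\Delta_2)^{-1/2}.$$
In our problem, whiten by the covariance under $\sigma_i=0$. The perturbation for the set $J$ then has the vector $h\Xi_0^{-1/2}\mathbf 1_J$ in row and column $i$, and zeros elsewhere. Therefore
$$\mathbb E_0[\ell_J\ell_{\tilde J}]=(1-h^2\mathbf 1_J'\Xi_0^{-1}\mathbf 1_{\tilde J})^{-T}\le\exp\Big(u\sum_{j\in\tilde J}z_j\Big),$$
where $u=2Th^2$ and $z_j=|(\Xi_0^{-1}\mathbf 1_J)_j|$. Note that $z_j\le2$, $\sum_jz_j\le2k$ and $e^{2u}=N^\eta$.

By Theorem 4 of Hoeffding (1963), the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Also $e^{uz}-1\le ze^{2u}/2$ for $0\le z\le2$. Averaging over independent $J$ and $\tilde J$, the chi-squared divergence between the two conditional laws satisfies
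$$1+\chi^2\le\Big(1+\frac2p\sum_j(e^{uz_j}-1)\Big)^k\le\exp(2k^2N^\eta/p)\to1.$$
This is uniform in the conditioning, so (A.5) applies for large $N$.

Since $\Theta\mathbf 1=kh\sigma$, two members whose bits differ in at least $p/4$ places have matrices $\Xi$ at least $kh/2$ apart. Their inverses are at least $2kh/9$ apart, because $\|\Xi\|\le3/2$. Each of $\Sigma_e$, $\Sigma_e^{-1}$ and $\Sigma^{-1}$ contains $\Xi$ or $\Xi^{-1}$ as a diagonal block. Given $\hat M$, estimate $\sigma$ by the bits of the member whose target is nearest to $\hat M$. By (A.5), the error of $\hat M$ is at least $kh/9\asymp\psi$ with probability at least $1/4$. □

*Proof of Proposition 4.1.* Let $p=N/4$ and $h=T^{-1/2}/20$. Put $v_0=\mathbf 1_p\otimes(1,1,-1,-1)'$. For $i\le p$, let $v_i$ equal $(1,-1,1,-1)'$ on the $i$th block of four coordinates and zero elsewhere. The vectors $\mathbf 1_N,v_0,v_1,\dots,v_p$ are orthogonal. For $\sigma\in\{\pm1\}^p$, set
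$$A=\mathbf 1_N+w,\qquad w=\theta_0v_0+h\sum_{i=1}^p\sigma_iv_i.$$
Then $\rho=\|w\|^2/N$ lies in $[\theta_0^2,2\theta_0^2]$. The Gram matrix of $(A,B)/\sqrt N$ has determinant $\rho$ and trace $2+\rho$, so $\theta\asymp\theta_0$.

Flipping one bit changes $A$ by a vector of squared length $16h^2$. The conditional covariance of $y_t$ given $x_t$ is at least $I$. The Kullback–Leibler divergence between the two samples is thus at most $8Th^2=1/50$. By Pinsker's inequality, (A.5) applies.

By the Schur complement formula, the compression of $\Sigma^{-1}$ to $\mathbf 1_N^\perp$ is
$$\Big(I+\frac{N+1}{2N+1}ww'\Big)^{-1}=I-\lambda\frac{ww'}{\|w\|^2},$$
where $\lambda\ge1/3$ because $\|w\|^2\ge N\theta_0^2\ge1$. Hence
$$\Big(\frac{v_i}2\Big)'\Sigma^{-1}\frac{v_0}{\sqrt N}=-\sigma_i\frac{2\lambda h\theta_0}{\rho\sqrt N},$$
whose absolute value is at least $h/(3\theta_0\sqrt N)$. Estimate $\sigma_i$ by the sign of $-v_i'\hat Mv_0$. The vectors $v_i/2$ are orthonormal, so $p/4=N/16$ errors force
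$$\|\hat M-\Sigma^{-1}\|^2\ge\frac N{16}\cdot\frac{h^2}{9\theta_0^2N}=\Big(\frac1{240\,\theta_0\sqrt T}\Big)^2.$$
Now apply (A.5). □
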